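\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\type}{P_{\vec x}}

\title{Bayesian Multiple Hypothesis Testing\\ with Hypotheses Stored at a Finite Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian testing of $M$ distributions on an alphabet of size $k$ when the detector holds only a finite description of them. We determine the trade-off between the length of this description and the error exponent for large alphabets. With $(M-1)kR$ bits, the best exponent that can be guaranteed is exactly $1-4^{-R}$ times the minimum squared Hellinger distance between the hypotheses. The converse covers all encoders and all decision rules. For Chernoff exponents up to one, we show that the rate needed to keep a fraction $1-\delta$ of the optimal exponent of each instance is $\frac12\log_2(1/\delta)$, up to an absolute additive constant. These rates do not grow with the alphabet size, the number of hypotheses or their closeness. In contrast, the nearest neighbor rule keeps a vanishing fraction of the exponent at every fixed rate, however its nominal distributions are chosen.
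\end{abstract}

\section{Introduction}

A detector that decides among several statistical models must store those models. When the observations are words, $n$-grams or finely quantized sensor readings, the alphabet is large and so are the tables of probabilities. The classical theory takes these tables to be exact. The Bayesian error probability then decays exponentially in the number of observations, and the best exponent is the smallest Chernoff information between two hypotheses \cite{Chernoff,Leang,Westover}.

Af\c{s}er \cite{Afser} considered what remains of this exponent when hardware keeps only $q$ bits of each probability. In the spirit of robust testing \cite{Huber,DGL}, he regards the quantized tables as nominal distributions within variational distance $\epsilon$ of the true ones, smooths them, and applies the nearest neighbor (NN) rule. His bound on the exponent carries a penalty $\log(1+k\epsilon)$, where $k$ is the alphabet size, so it is useful only if $q$ grows with $k$. His simulations show good performance at word lengths for which the bound is void. This leaves open how many bits a test really needs.

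The literature on quantizing distributions \cite{Gagie,Reznik,Adler} aims at reconstruction. For example, Adler, Tang and Polyanskiy \cite{Adler} obtain a KL divergence of order $4^{-q}\log^2k$. To identify hypotheses at squared Hellinger distance $h$ by this route, the reconstruction error must be below $h$, and $q$ must grow like $\frac12\log(1/h)$. Other works quantize the priors \cite{Varshney}, or compress the observations while the hypotheses are known exactly \cite{AC,Pensia,TangHan}. Closest in spirit is compression for similarity queries \cite{AYZ,Ingber}, where a signature of a vector must decide whether an independent random query is near it. To our knowledge, the trade-off between the description of the hypotheses and the error exponent has not been determined.

In this paper we allow any encoder and any decision rule. As in the competitive minimax approach \cite{FM}, we ask what fraction of a benchmark exponent can be guaranteed on all instances at once. Theorem~\ref{thm:main} shows that, against the squared Hellinger distance, this fraction is exactly $1-4^{-R}$ at rate $R$, for every $M$. Theorem~\ref{thm:chernoff} shows that a constant number of additional bits per entry gives the same law against the Chernoff exponent itself. Theorem~\ref{thm:nn} shows that neither result is possible with the NN rule. Theorem~\ref{thm:sep} shows that, with a random seed, a bounded rate suffices even when each hypothesis is stored without access to the others.

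Several tools are borrowed. The error analysis is the type-by-type argument of \cite{Afser}, applied to sets of distributions. Our covering of subspaces follows the random covering of spheres \cite{Wyner}. The converse uses Talagrand's inequality \cite{Talagrand} with an optimized variance; see \cite{Bai} for related uses. Coding differences along a tree is familiar from metric compression \cite{IW}, companding of probabilities from \cite{Adler}, and binning with side information from \cite{WZ}.

Section 2 collects definitions and states the problem. Section 3 establishes the trade-off. Section 4 treats two restrictions that arise in implementations, and Section 5 concludes. The propositions are proved in the Appendix.

\section{Preliminaries}

\subsection{Notation}
The alphabet $\mathcal X$ has $k$ letters, and $\sqrt P\in\R^k$ is the unit vector with entries $\sqrt{P(x)}$. Exponents are in nats and rates are in bits; $\log$ has base $2$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The relation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

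\subsection{Statistical distances}
Let $D(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$, and let $D(P\|\mathcal A)=\inf_{Q\in\mathcal A}D(P\|Q)$ for a set $\mathcal A$. The Chernoff information and the squared Hellinger distance are
\[
C(P,Q)=-\ln\inf_{0<s<1}\sum_xP(x)^sQ(x)^{1-s},\qquad H(P,Q)=\tfrac12\big|\sqrt P-\sqrt Q\big|^2 .
\]
The function $g(s)=1-\sum_xP(x)^sQ(x)^{1-s}$ is concave and nonnegative on $(0,1)$, and $g(1/2)=H(P,Q)$. Hence
\begin{equation}\label{eq:HC}
H(P,Q)\le 1-e^{-C(P,Q)}\le 2H(P,Q),
\end{equation}
and in particular $H\le C$. Jensen's inequality gives $sD(T\|P)+(1-s)D(T\|Q)\ge-\ln(1-g(s))$ for every distribution $T$. Therefore
\begin{equation}\label{eq:max}
\max\{D(T\|P),D(T\|Q)\}\ge C(P,Q),\qquad D(P\|Q)\ge 2H(P,Q).
\end{equation}
If $|P(x)/Q(x)-1|\le t\le1/2$ for all $x$, Taylor's formula for $z\mapsto z^s$ at $z=1$ gives
\begin{equation}\label{eq:local}
H(P,Q),\ C(P,Q)=\frac{1+O(t)}{8}\sum_x\frac{(P(x)-Q(x))^2}{Q(x)} .
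\end{equation}

\subsection{Method of types and transportation}
The type $\type$ of $\vec x\in\mathcal X^n$ is its empirical distribution. We use three known results.

\begin{lemma}[{\cite[Ch.~11]{Cover}}]\label{lem:types}
There are at most $(n+1)^{k-1}$ types, and each type $T$ satisfies
\[
(n+1)^{-k}e^{-nD(T\|P)}\le P^n(\type=T)\le e^{-nD(T\|P)}.
\]
\end{lemma}

\begin{lemma}[\cite{Chernoff}]\label{lem:chernoff}
As $n\to\infty$, $-\frac1n\ln\min_{\Omega\subseteq\mathcal X^n}\{P^n(\Omega^c)+Q^n(\Omega)\}\to C(P,Q)$.
\end{lemma}

\begin{lemma}[\cite{Talagrand}]\label{lem:tal}
Let $\nu=N(0,\sigma^2I)$ on $\R^N$. For every probability measure $\mu$ on $\R^N$ there is a coupling of $X\sim\mu$ and $Z\sim\nu$ with $\mathbb E|X-Z|^2\le2\sigma^2D(\mu\|\nu)$.
\end{lemma}

\subsection{Problem statement}
An \emph{instance} is a tuple $\bP=(P_1,\dots,P_M)$ of distributions on $\mathcal X$. Under hypothesis $\mathcal H_i$ the $n$ observations are independent with law $P_i$. The priors are fixed and positive. Put
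\[
H(\bP)=\min_{i\ne j}H(P_i,P_j),\qquad C(\bP)=\min_{i\ne j}C(P_i,P_j).
\]

A \emph{scheme of rate $R$} consists of an encoder $f$, which maps instances to a set of at most $2^{(M-1)kR}$ words, and one decision rule $\mathcal X^n\to\{1,\dots,M\}$ for each word and each $n$. The detector knows $\bP$ only through $f(\bP)$. The rate is the number of bits per entry of a table of $M-1$ log-likelihood ratios, although the word need not describe such a table. If $P(e)$ is the Bayesian error probability of the rule selected by $f(\bP)$, the exponent of the scheme is
\[
E(\bP)=\liminf_{n\to\infty}-\tfrac1n\ln P(e).
\]
Always $E(\bP)\le C(\bP)$, and equality is attainable with unlimited storage. As usual in source coding, we count only the bits that depend on the instance.

Finitely many words cannot serve hypotheses that are arbitrarily close. Indeed, for $M=2$, Ramsey's theorem gives distinct $P,Q,S$ with $f(P,Q)=f(Q,S)$. We therefore state guarantees on the class
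\[
\mathcal I_k=\{\bP:\ H(\bP)\ge2^{-\sqrt k}\}.
\]
Nothing else is assumed. In particular, the distributions may have zeros.

\section{Error exponent at a finite storage rate}

\subsection{Instances that share a word}
The performance of an encoder is governed by the instances that it fails to tell apart. Given the stored word $f(\bP)$, let $\mathcal A_j=\{P'_j: f(\bP')=f(\bP)\}$ and consider the rule
\begin{equation}\label{eq:test}
\text{choose }\mathcal H_i,\qquad i\in\operatorname*{argmin}_j D(\type\|\mathcal A_j).
\end{equation}

\begin{proposition}\label{prop:cell}
\emph{(a)} The rule \eqref{eq:test} satisfies $P(e)\le(n+1)^{k-1}e^{-nC_f(\bP)}$, where
\[
C_f(\bP)=\inf\{C(P_i,P'_j):\ f(\bP')=f(\bP),\ i\ne j\}.
\]
\emph{(b)} For any decision rules, if $f(\bP)=f(\bP')$ and $i\ne j$, then $\min\{E(\bP),E(\bP')\}\le C(P_i,P'_j)$.
\end{proposition}

Thus the sets $\mathcal A_j$ may be very large, as long as they stay apart from one another.

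\subsection{The exact trade-off}
The differences $\sqrt{P_i}-\sqrt{P_j}$ span a space of dimension at most $m=M-1$. Our encoder stores a contraction that shrinks this space as little as possible. The next proposition bounds the number of contractions needed.

\begin{proposition}\label{prop:cover}
Fix $m\ge1$, $R>0$ and $\rho>0$ with $\rho^2<1-4^{-R}$. For all large $k$ there is a family of at most $2^{mkR}$ matrices $G\in\R^{k\times m}$ with $\|G\|\le1$ that has the following property. For each subspace $W\subseteq\R^k$ of dimension at most $m$, some member satisfies $|G^{\top}z|\ge\rho|z|$ for all $z\in W$.
\end{proposition}

For the converse we place the hypotheses near the vertices of a regular simplex with unknown orientation. Let $e_1,\dots,e_M\in\R^m$ be the projections of the standard basis of $\R^M$ onto the hyperplane of vectors with zero sum, identified with $\R^m$. Then $|e_j|\le1$, $|e_i-e_j|^2=2$ for $i\neq j$, and $\sum_je_je_j^{\top}=I$. Any large set of orientations contains two in which different vertices are close.

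\begin{proposition}\label{prop:transport}
Let $0<\sigma<1$. Let $\mathcal K\subseteq\{X\in\R^{k\times m}:\|X\|_F^2\le km\}$ be compact, with volume at least $(2\pi e\sigma^2)^{km/2}$. Then there are $X,X'\in\mathcal K$ and $i\ne j$ such that
\[
|Xe_i-X'e_j|^2\le2k(1-\sigma^2).
\]
\end{proposition}

The two propositions give matching bounds.

\begin{theorem}\label{thm:main}
Fix $M\ge2$ and $R>0$.

\emph{(a)} Let $0<F<1-4^{-R}$. For all large $k$ there is a scheme of rate $R$ such that
\[
P(e)\le(n+1)^{k-1}\big(1-F\,H(\bP)\big)^n\qquad\text{for all $n$ and all }\bP\in\mathcal I_k .
\]

\emph{(b)} Let $F>1-4^{-R}$. There are $h_0>0$ and $k_0$ such that, for $0<h\le h_0$ and $k\ge k_0$, every scheme of rate $R$ has an instance with $h\le H(\bP)\le2h$ and $E(\bP)\le Fh$.

Consequently,
\[
\lim_{k\to\infty}\ \sup_{\text{\rm schemes of rate }R}\ \inf_{\bP\in\mathcal I_k}\frac{E(\bP)}{H(\bP)}=1-4^{-R}.
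\]
\end{theorem}

\begin{proof}
(a) Choose $R'<R$ and $\rho$ with $F<\rho^2<1-4^{-R'}$, and put $\tau=(\rho-\sqrt F)2^{-\sqrt k/2}$. Partition $\R^m$ into cubes of diameter $\tau$. For $\bP\in\mathcal I_k$, apply Proposition~\ref{prop:cover} at rate $R'$ to the span of the differences $\sqrt{P_i}-\sqrt{P_j}$. Store the index of the resulting matrix $G$ and, for each $j$, the cube containing $G^{\top}\sqrt{P_j}$. These points lie in the unit ball, so the cubes cost $O(\sqrt k)$ bits. All instances outside $\mathcal I_k$ receive one extra word. The rate is below $R$ for large $k$.

If $f(\bP')=f(\bP)$ and $i\ne j$, then
\[
\big|\sqrt{P_i}-\sqrt{P'_j}\big|\ge\big|G^{\top}(\sqrt{P_i}-\sqrt{P'_j})\big|\ge\rho\big|\sqrt{P_i}-\sqrt{P_j}\big|-\tau\ge\sqrt F\,\big|\sqrt{P_i}-\sqrt{P_j}\big|.
\]
That is,
\begin{equation}\label{eq:pair}
H(P_i,P'_j)\ge F\,H(P_i,P_j).
\end{equation}
Now use \eqref{eq:HC} and Proposition~\ref{prop:cell}(a).

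(b) Let $\gamma\in(0,1/10)$ be small. Choose $A$ so that a standard normal variable conditioned on $[-A,A]$ has variance above $1-\gamma/2$ and differential entropy above $\frac12\ln(2\pi e)-\gamma/2$. Its variance is below $1$. Let $\Pi$ be the orthogonal projection of $\R^k$ onto the vectors with zero sum. Let $\mathcal T$ be the compact set of $X\in[-A,A]^{k\times m}$ satisfying
\[
\|X\|_F^2\le km,\qquad(1-\gamma)k|a|^2\le|\Pi Xa|^2\le(1+\gamma)k|a|^2\quad(a\in\R^m).
\]
By the law of large numbers, a matrix with independent entries from the conditioned law lies in $\mathcal T$ with probability tending to one. The asymptotic equipartition property \cite[Ch.~8]{Cover} then gives $\operatorname{vol}\mathcal T\ge(2\pi e)^{km/2}e^{-\gamma km}$ for $k\ge k_0$.

Put $t=\sqrt{4h(1+3\gamma)}$ and associate with $X\in\mathcal T$ the instance
\[
P^X_j(x)=\frac{1+t\,(\Pi Xe_j)(x)}{k}.
\]
The entries of $\Pi Xe_j$ are at most $2A\sqrt m$ in absolute value, so these are distributions when $h$ is small. By \eqref{eq:local}, uniformly in $k$,
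\begin{equation}\label{eq:locX}
H(P^X_i,P^{X'}_j),\ C(P^X_i,P^{X'}_j)=(1+O(t))\,\frac{t^2}{8k}\,\big|\Pi(Xe_i-X'e_j)\big|^2 .
\end{equation}
In particular, $h\le H(\bP^X)\le2h$ if $h_0$ is small enough.

The encoder divides $\mathcal T$ into at most $2^{mkR}$ parts. The closure of one part has volume at least $(2\pi e\sigma^2)^{km/2}$, where $\sigma=2^{-R}e^{-\gamma}$. By Proposition~\ref{prop:transport} and continuity, the part itself contains $X,X'$ with $|Xe_i-X'e_j|^2\le2k(1-\sigma^2+\gamma)$ for some $i\ne j$. By \eqref{eq:locX},
\[
C(P^X_i,P^{X'}_j)\le(1+O(t))(1+3\gamma)\big(1-4^{-R}e^{-2\gamma}+\gamma\big)h .
\]
This is at most $Fh$ if first $\gamma$ and then $h_0$ are chosen small. Proposition~\ref{prop:cell}(b) completes the proof.
\end{proof}

We note three consequences.

\smallskip
\textit{i)} On large alphabets, rates of $1$, $2$ and $4$ bits keep $75\%$, $93.75\%$ and about $99.6\%$ of $H(\bP)$. Every positive rate keeps a positive fraction. With unlimited storage the corresponding worst-case ratio is $1$, by \eqref{eq:HC} and \eqref{eq:local}.

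\smallskip
\textit{ii)} When the likelihood ratios are close to one, $C(\bP)=(1+o(1))H(\bP)$ by \eqref{eq:local}. The instances in part (b) are of this kind. In this weak-signal regime, $1-4^{-R}$ is therefore the exact fraction of the \emph{optimal} exponent that can be guaranteed.

\smallskip
\textit{iii)} The word in part (a) specifies only $M-1$ linear measurements of each $\sqrt{P_j}$. Almost all of its bits are spent on the directions in which the hypotheses differ. This is why the rate does not depend on how close they are.

\subsection{Keeping the Chernoff exponent of every instance}
When some likelihood ratios are far from one, $C(\bP)$ can be about $2H(\bP)$ even if both are small. Theorem~\ref{thm:main} then guarantees only half of the optimal exponent. The other half is sensitive to very small probabilities, which square roots do not resolve. We resolve them with the compander
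\[
\Phi(0)=0,\qquad\Phi(u)=(1-2\ln u)^{-1/2}\quad(0<u\le1),\qquad\Phi(u)=u\quad(u\ge1).
\]
It is continuous and increasing, and $0\le\Phi(u)-u\le1$. The next proposition says that the \emph{difference} of two companded and rounded values controls a term of the Chernoff sum, with an error quadratic in the step size.

\begin{proposition}\label{prop:young}
There is an absolute constant $K_0\ge1$ with the following property. For every $\eta\in(0,\frac18]$, $s\in[\frac12,1)$ and $d\in\mathbb Z$ there are functions $\varphi,\psi:[0,\infty)\to[0,\infty)$ such that, writing $r=u^{2s}w^{2-2s}$,
\begin{equation}\label{eq:young1}
r\le\varphi(u)+\psi(w)\qquad\text{for all }u,w\ge0,
\end{equation}
and, whenever $\lfloor\Phi(u)/\eta\rfloor-\lfloor\Phi(w)/\eta\rfloor=d$,
\begin{equation}\label{eq:young2}
\varphi(u)+\psi(w)\le r+K_0\eta^2\big(1+|u-w|+\kappa(u,w)\big).
\end{equation}
Here $\kappa(u,w)=r\ln(r/w^2)-r+w^2\ge0$, whose first term is zero if $r=0$.
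\end{proposition}

\begin{theorem}\label{thm:chernoff}
There is an absolute constant $K$ such that the following holds. Let $M\ge2$, $0<\delta<1$ and $R\ge\frac12\log(1/\delta)+K$. For all large $k$ there is a scheme of rate $R$ with
\[
P(e)\le(n+1)^{k-1}\Big(e^{-C(\bP)}+\delta\big(1-e^{-C(\bP)}\big)\Big)^n\qquad\text{for all $n$ and all }\bP\in\mathcal I_k .
\]
In particular, $E(\bP)\ge(1-2\delta)C(\bP)$ whenever $\bP\in\mathcal I_k$ and $C(\bP)\le1$.
\end{theorem}

\begin{proof}
Let $\bP\in\mathcal I_k$, let $c=1-e^{-C(\bP)}\ge2^{-\sqrt k}$, and let $h$ be the power of two with $c/2<h\le c$. By Proposition~\ref{prop:cell}(a), it suffices to ensure that
\begin{equation}\label{eq:goal}
e^{-C(P_i,P'_j)}\le1-(1-\delta)c\qquad\text{whenever }f(\bP')=f(\bP),\ i\ne j .
\end{equation}
Call a pair \emph{close} if $H(P_i,P_j)\le2c$. The word contains $h$, the list of close pairs, and three further parts.

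\emph{Distant pairs.} Store the word of Theorem~\ref{thm:main}(a) for rate $1$ and $F=1/2$. By \eqref{eq:pair} and \eqref{eq:HC}, this gives \eqref{eq:goal} for all pairs that are not close.

\emph{Differences.} Put
\[
\eta=\sqrt{\frac{\delta}{64K_0}},\qquad u_j(x)=\sqrt{\frac{kP_j(x)}h},\qquad N_j(x)=\Big\lfloor\frac{\Phi(u_j(x))}\eta\Big\rfloor .
\]
For a close pair, $\frac1k|u_i-u_j|^2=2H(P_i,P_j)/h\le8$, so
\begin{equation}\label{eq:l1}
\frac1k\sum_x|u_i(x)-u_j(x)|\le3 .
\end{equation}
Hence $\sum_x|N_i(x)-N_j(x)|\le4k/\eta+k\le5k/\eta$. The number of integer vectors with this bound is at most $2^k\binom{k+\lfloor5k/\eta\rfloor}{k}\le(33/\eta)^k$. Store $N_i-N_j$ for the edges of a spanning forest of the graph of close pairs. This takes at most $(M-1)k\log(33/\eta)$ bits, and it determines $N_i-N_j$ exactly for every close pair.

\emph{Scalars.} For a close pair let $g(s)=1-\sum_xP_i(x)^sP_j(x)^{1-s}$, with the pair ordered so that $g'(1/2)\ge0$. Let $J=\lceil3/\delta\rceil$, and let $s$ be the largest multiple of $1/(2J)$ in $[\frac12,1)$ with $g'(s)\ge0$. The supremum of $g$ is approached between $s$ and $s+1/(2J)$. Since $g$ is concave and nonnegative, $g(s')\le(s'/s)g(s)$ for $s'\ge s$. Thus $c\le\sup g\le(1+1/J)g(s)$, and
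\begin{equation}\label{eq:gs}
g(s)\ge(1-\delta/3)c .
\end{equation}
Direct substitution, $g'(s)\ge0$ and \eqref{eq:HC} also give
\begin{equation}\label{eq:kappa}
\frac1k\sum_x\kappa\big(u_i(x),u_j(x)\big)=\frac{g(s)-sg'(s)}h\le\frac{2H(P_i,P_j)}h\le8 .
\end{equation}
Let $\varphi_x,\psi_x$ be the functions of Proposition~\ref{prop:young} for $d=N_i(x)-N_j(x)$, and put
\[
S_1(\bP)=\frac hk\sum_x\varphi_x(u_i(x)),\qquad S_2(\bP)=\frac hk\sum_x\psi_x(u_j(x)).
\]
By \eqref{eq:young2} and \eqref{eq:l1}--\eqref{eq:kappa},
\[
S_1(\bP)+S_2(\bP)\le1-g(s)+12K_0\eta^2h\le1-(1-2\delta/3)c .
\]
In particular, both sums lie in $[0,1]$. Store the order of the pair, the number $s$, and the intervals of a grid of step $\delta h/3$ that contain $S_1(\bP)$ and $S_2(\bP)$.

An instance $\bP'$ with the same word uses the same $h$, $s$, $\varphi_x$ and $\psi_x$. By \eqref{eq:young1},
\[
\sum_xP_i(x)^sP'_j(x)^{1-s}\le S_1(\bP)+S_2(\bP')\le S_1(\bP)+S_2(\bP)+\frac{\delta h}3\le1-(1-\delta)c .
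\]
The same bound holds for $\sum_xP'_i(x)^sP_j(x)^{1-s}$. This proves \eqref{eq:goal} for both orders of a close pair.

The scalars, the list and $h$ take $O(M^2(\sqrt k+\log(1/\delta)))$ bits. The rate is therefore at most $1+\log(33/\eta)+o(1)$, as required. Finally, for $C=C(\bP)\le1$ the exponent is at least $C-\ln(1+\delta(e^C-1))\ge(1-2\delta)C$.
\end{proof}

Since $H(\bP)\le C(\bP)$, Theorem~\ref{thm:main}(b) is a converse for this problem too. The least rate that keeps a fraction $1-\delta$ of the optimal exponent, on all instances of $\mathcal I_k$ with $C(\bP)\le1$ and for all large $k$, thus lies between $\frac12\log(1/\delta)$ and $\frac12\log(1/\delta)+K+\frac12$.

\section{Application: two restrictions on the implementation}

The implementation in \cite{Afser} has two features that our schemes lack. It applies the NN rule to stored distributions, and it stores each hypothesis on its own. We examine them in turn.

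\subsection{The nearest neighbor rule}
Let $M=2$. In an \emph{NN scheme}, each word specifies distributions $Q_1,Q_2$ with positive entries, and the rule minimizes $D(\type\|Q_j)$, with ties broken in a fixed order. The $Q_j$ may depend on both hypotheses in any way. The smoothed distributions of \cite{Afser} are one choice.

\begin{theorem}\label{thm:nn}
Let $L\ge2$ be an integer, $h=4^{-L}/32$ and $k\ge1+\log L$. Every NN scheme of rate $R$ has an instance with $H(\bP)\ge h$ and
\[
E(\bP)\le\frac{300(R+1)}{\log L}\,h .
\]
\end{theorem}

\begin{proof}
Write $\mathcal X=\{0,1,\dots,k'\}$ with $k'=k-1$. For $l\in\{2,\dots,L+1\}^{k'}$ and $x\ge1$, set
\[
P_1(x)=\frac{2h}{k'}\big(4^{l(x)}+2^{l(x)}\big),\qquad P_2(x)=\frac{2h}{k'}\big(4^{l(x)}-2^{l(x)}\big).
\]
The letter $0$ receives the remaining mass, which is at least $1/2$. Then
\[
H(\bP)\ge\sum_{x\ge1}\frac{(P_1(x)-P_2(x))^2}{4(P_1(x)+P_2(x))}=h.
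\]

For a given word let $w=\ln(Q_1/Q_2)$. The rule chooses $\mathcal H_1$ if $\langle\type,w\rangle>0$ and $\mathcal H_2$ if $\langle\type,w\rangle<0$. Put $y(x)=2^{l(x)}(w(x)-w(0))$ for $x\ge1$, and $p=\lfloor2k'(R+1)/\log L\rfloor+1$. Note that $p/k'\le3(R+1)/\log L$.

Say that $l$ is \emph{matched} to the word if some set $B$ of $p+1$ letters has $\max_B|y|<2\min_B|y|$. Given $B$, the letter attaining the minimum and its value of $l$, the other $p$ values of $l$ on $B$ are determined. So the fraction of vectors matched to one word is at most $2^{k'}k'L^{-p}\le4^{k'}L^{-p}$. There are at most $4^{k'R}$ words, and $4^{k'(R+1)}L^{-p}<1$. Hence some $l$ is matched to no word. Take this $l$ and the word of its instance.

When the values $|y(x)|$ are sorted in decreasing order, they fall by a factor of at least two in every $p$ steps. Thus the set $I$ of the $\min\{p,k'\}$ largest satisfies $\sum_x|y(x)|\le2\sum_{x\in I}|y(x)|$. If $w$ is constant or $\langle P_2,w\rangle>0$, then $E(\bP)=0$. Otherwise define
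\[
S(x)=P_1(x)-\frac{10h}{k'}\,2^{l(x)}\operatorname{sgn}y(x)\qquad(x\in I),
\]
let $S(x)=P_1(x)$ for the other $x\ge1$, and put the remaining mass at $0$. Since $l\ge2$, we have $|S-P_1|\le P_1$ on $I$, so $S$ is a distribution. Moreover,
\[
\langle P_1-S,w\rangle=\frac{10h}{k'}\sum_{x\in I}|y(x)|>\frac{4h}{k'}\sum_x|y(x)|\ge\langle P_1-P_2,w\rangle .
\]
Therefore $\langle S,w\rangle<0$. Types near $S$ cause an error under $\mathcal H_1$, and Lemma~\ref{lem:types} gives
\[
E(\bP)\le D(S\|P_1)\le\sum_x\frac{(S(x)-P_1(x))^2}{P_1(x)}.
\]
The letters of $I$ contribute at most $50hp/k'$. By the Cauchy--Schwarz inequality and $P_1(I)\le P_1(0)$, the letter $0$ contributes no more than they do.
\end{proof}

An NN scheme thus needs a rate of order at least $\log\log(1/h)$ to keep a fixed fraction of the exponent at separation $h$. On $\mathcal I_k$ its guaranteed fraction is $O((R+1)/\log k)$, against $1-4^{-R}$ for the rule \eqref{eq:test}. The reason is that a linear rule must store the order of magnitude of each weight, whereas a nonlinear rule can read it from the observed frequencies.

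\subsection{Hypotheses stored one at a time}
Separate storage is much less costly, provided that a lower bound $h$ on the separation and a random seed are available. The observed type then serves as side information for decoding the hypotheses.

\begin{theorem}\label{thm:sep}
Let $0<h\le1$, $0<\delta<1$ and $R\ge\frac12\log(1/\delta)+6$. There are a random map $f$ from single distributions to at most $2^{kR}$ words, and rules depending only on the seed of $f$ and on $f(P_1),\dots,f(P_M)$, with the following property. For each instance with $H(\bP)\ge h$, with probability at least $1-7M^2/(\delta k)$ over the seed,
\[
P(e)\le(n+1)^{k-1}e^{-n(1-\delta)h}\qquad\text{for all }n.
\]
\end{theorem}

\begin{proof}
Put $d=\sqrt{2h}$ and $\sigma=d\sqrt\delta/4$. Shift the cubic lattice of spacing $2\sigma/\sqrt k$ uniformly at random, and give its points independent uniform labels from a set of size $\lfloor2^{kR}\rfloor$. Let $f(P)$ be the label of the lattice point nearest to $\sqrt P$. Write $v_j=\sqrt{P_j}$, let $\hat v_j=v_j+z_j$ be its nearest lattice point, and let $d_{ij}=|v_i-v_j|\ge d$. Each $z_j$ is uniform on a centered cube, with $|z_j|\le\sigma$ and covariance $\sigma^2I/(3k)$.

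We require two events. First, $|\langle z_j,v_i-v_j\rangle|\le\delta d_{ij}^2/16$ for all $i\ne j$. By Chebyshev's inequality, this fails with probability at most $6M^2/(\delta k)$. Second, for all $i,j$, no lattice point other than $\hat v_j$ within distance $2d$ of $v_i$ has the label $f(P_j)$. By comparing volumes, such a ball contains at most $(\sqrt{2\pi e}\,(2d+\sigma)/(2\sigma))^k\le(19/\sqrt\delta)^k$ lattice points. The second event therefore fails with probability at most $2M^2(19/64)^k\le M^2/k$.

On the first event, expanding the squares gives
\[
|v_i-\hat v_j|^2-|v_i-\hat v_i|^2\ge(1-3\delta/16)d_{ij}^2,\qquad|\hat v_i-\hat v_j|^2\le(1+\delta/2)d_{ij}^2 .
\]
Hence $P_i$ belongs to
\[
\mathcal A_{ij}=\Big\{P:\ \frac{|\sqrt P-\hat v_j|^2-|\sqrt P-\hat v_i|^2}{2|\hat v_i-\hat v_j|}\ge\frac d2\sqrt{1-\delta}\Big\}.
\]
The quotient is the signed distance from $\sqrt P$ to the hyperplane bisecting $\hat v_i$ and $\hat v_j$. So $H(P_i,Q)\ge(1-\delta)h$ for every $Q\in\mathcal A_{ji}$.

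Given the type $T$, the detector keeps $j$ if some lattice point within distance $d$ of $\sqrt T$ has the label $f(P_j)$, and it uses such a point as $\hat v_j$. It outputs a kept $i$ with $D(T\|\mathcal A_{ij})<D(T\|\mathcal A_{ji})$ for all other kept $j$. If this procedure gives no answer, it decides arbitrarily.

Suppose that both events hold and $D(T\|P_i)<(1-\delta)h$. By \eqref{eq:max}, $|\sqrt T-v_i|\le d/\sqrt2$, so $i$ is kept. By the second event, all recovered points are correct. By \eqref{eq:HC} and \eqref{eq:max}, $D(T\|\mathcal A_{ji})\ge(1-\delta)h>D(T\|\mathcal A_{ij})$. The output is therefore $i$, and Lemma~\ref{lem:types} gives the bound.
\end{proof}

\section{Concluding remarks}

We have determined how the error exponent of Bayesian multiple hypothesis testing on large alphabets depends on the space given to the hypotheses. Each additional bit per entry divides the worst-case loss by four. This law is exact against the squared Hellinger distance. Against Chernoff exponents up to one, it holds within an absolute additive constant in the rate. No NN scheme attains it.

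Some questions remain. We have not shown that the constant $K$ in Theorem~\ref{thm:chernoff} can be removed, and we have not found the exact trade-off for separate storage. Our schemes use random codebooks and the full type of the observations, and we make no claim about their running time. As in \cite{Afser}, the factor $(n+1)^{k-1}$ makes the bounds informative only for long test sequences. The trade-off when $n$ is comparable to $k$ is open.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:cell}}
(a) Suppose that $\mathcal H_i$ is true and that the type $T$ leads to a decision $j\ne i$. Since $P_i\in\mathcal A_i$,
\[
D(T\|\mathcal A_j)\le D(T\|\mathcal A_i)\le D(T\|P_i).
\]
By \eqref{eq:max},
\[
D(T\|P_i)=\inf_{Q\in\mathcal A_j}\max\{D(T\|P_i),D(T\|Q)\}\ge C_f(\bP).
\]
Sum the upper bound of Lemma~\ref{lem:types} over these types, and average over $i$.

(b) Both instances use the same acceptance region $\Omega_i$ for $\mathcal H_i$. The sum of their error probabilities is at least the smallest prior times $P_i^n(\Omega_i^c)+(P'_j)^n(\Omega_i)$. By Lemma~\ref{lem:chernoff}, their exponents cannot both exceed $C(P_i,P'_j)$. \qed

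\subsection{Proof of Proposition \ref{prop:cover}}
Choose $r>\rho$ with $r^2<1-4^{-R}$, so that $\sigma=\sqrt{1-r^2}>2^{-R}$. Choose $\gamma>0$ with $(r-\gamma)/(1+\gamma)-\gamma\ge\rho$. A \emph{frame} is a matrix $U\in\R^{k\times m}$ with $U^{\top}U=I$. Call $G$ \emph{good} for $U$ if
\[
\|G\|\le1+\gamma,\qquad\|G^{\top}U-rI\|\le\gamma .
\]
Let $\mu$ be the law of a matrix $Z$ with independent $N(0,1/k)$ entries, and let $\nu$ be the law of $rU+\sigma Z$. As $k\to\infty$, we have $Z^{\top}Z\to I$ and $Z^{\top}U\to0$ in probability, with laws that do not depend on $U$. Hence $\nu(\text{good})\to1$ uniformly in $U$. Also
\[
D(\nu\|\mu)=\frac{km}2\big(\sigma^2-1-\ln\sigma^2+r^2\big)=km\ln\frac1\sigma .
\]
The data processing inequality gives $D(\nu\|\mu)\ge\nu(\text{good})\ln(1/\mu(\text{good}))-\ln2$. Thus $\mu(\text{good})\ge\sigma^{km(1+o(1))}$.

By the usual volume bound, the frames contain a $\gamma$-net in operator norm of size at most $(1+2/\gamma)^{km}$. Draw $\lfloor2^{mkR}\rfloor$ independent matrices from $\mu$. The probability that some frame of the net has no good matrix is at most
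\[
(1+2/\gamma)^{km}\exp\big(-\lfloor2^{mkR}\rfloor\,\sigma^{km(1+o(1))}\big),
\]
which tends to zero because $2^R\sigma>1$. Fix a successful draw, discard the matrices of norm above $1+\gamma$, and divide the rest by $1+\gamma$.

Given $W$, take a frame $U$ whose range contains it. Let $G$ be a rescaled matrix that was good for a net point within $\gamma$ of $U$. For all $a\in\R^m$,
\[
|G^{\top}Ua|\ge\Big(\frac{r-\gamma}{1+\gamma}-\gamma\Big)|a|\ge\rho|Ua|,
\]
which proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:transport}}
Let $\mu$ be uniform on $\mathcal K$, and let $\nu$ be the law of a $k\times m$ matrix with independent $N(0,\sigma^2)$ entries. Then
\[
D(\mu\|\nu)=-\ln\operatorname{vol}\mathcal K+\frac{km}2\ln(2\pi\sigma^2)+\frac{\mathbb E_\mu\|X\|_F^2}{2\sigma^2}\le\frac{km(1-\sigma^2)}{2\sigma^2}.
\]
Lemma~\ref{lem:tal} gives a coupling $(X,Z)$ with $\mathbb E\|X-Z\|_F^2\le km(1-\sigma^2)$.

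Let $O$ be the orthogonal map of $\R^m$ that permutes the vertices cyclically, with $Oe_{j+1}=e_j$. Each matrix $Z_j=ZO^{j-1}$ has law $\nu$, and $Z_je_j=Ze_1$ for every $j$. By sampling conditionally on $Z$, construct $X_1,\dots,X_M\in\mathcal K$ on one probability space so that each pair $(X_j,Z_j)$ has the law of $(X,Z)$. Put $Y_j=(X_j-Z_j)e_j$. The Gaussian parts cancel, so $X_ie_i-X_je_j=Y_i-Y_j$. Since $\sum_je_je_j^{\top}=I$,
\[
\sum_j\mathbb E|Y_j|^2=\sum_j\mathbb E|(X-Z)e_j|^2=\mathbb E\|X-Z\|_F^2 .
\]
The identity $\sum_{i<j}|Y_i-Y_j|^2=M\sum_j|Y_j|^2-|\sum_jY_j|^2$ now gives
\[
\mathbb E\sum_{i<j}|X_ie_i-X_je_j|^2\le Mkm(1-\sigma^2).
\]
There are $Mm/2$ pairs. So for some outcome and some pair, $|X_ie_i-X_je_j|^2\le2k(1-\sigma^2)$. \qed

\subsection{Proof of Proposition \ref{prop:young}}
Let $\theta=1-s\in(0,\frac12]$ and $\zeta=2\eta\le\frac14$. Let $\Psi$ be the inverse of $\Phi$, extended by zero to negative arguments. On $(0,1]$ we have $\Psi(t)=e^{(1-t^{-2})/2}$ and $\Psi'(t)\le3^{3/2}/e<2$. So $\Psi$ is $2$-Lipschitz on $\R$.

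\emph{Construction.} The function
\[
\beta(a)=\Psi\big(\Phi(a^{1/(2s)})-\eta(d+1)\big)^{2\theta},\qquad a\ge0,
\]
is continuous, nondecreasing and unbounded. Define
\[
\varphi(u)=\int_0^{u^{2s}}\beta,\qquad\psi(w)=\sup_{a\ge0}\Big(aw^{2\theta}-\int_0^a\beta\Big).
\]
Both are finite and nonnegative, and \eqref{eq:young1} holds by definition.

Now let $u,w$ satisfy the rounding condition, so that $\Phi(w)-\zeta<\Phi(u)-\eta(d+1)<\Phi(w)$. Put
\[
a=u^{2s},\quad b=w^{2\theta},\quad\Delta_a=\Psi(\Phi(u)+\zeta)^{2s}-a,\quad\Delta_b=b-\Psi(\Phi(w)-\zeta)^{2\theta}.
\]
Then $b-\Delta_b\le\beta(a)\le b\le\beta(a+\Delta_a)$. The supremum defining $\psi(w)$ is thus attained at a point $a^*\in[a,a+\Delta_a]$ with $\beta(a^*)=b$. Since $r=ab$,
\[
\varphi(u)+\psi(w)-r=\int_a^{a^*}(b-\beta)\le\Delta_a\Delta_b .
\]
It remains to show that $\Delta_a\Delta_b\lesssim\zeta^2(1+|u-w|+\kappa(u,w))$. If $w=0$, then $\Delta_b=0$, so assume $w>0$. As $2s-1=1-2\theta\in[0,1)$, we have, with $0^0=1$,
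\begin{equation}\label{eq:da}
\Delta_a\le(u+2\zeta)^{2s}-u^{2s}\le4\zeta(u+2\zeta)^{1-2\theta}\le4\zeta u^{1-2\theta}+8\zeta^{2-2\theta}.
\end{equation}

\emph{The case $w\ge1$.} Here $\Delta_b\le b\big(1-(1-2\zeta/w)^{2\theta}\big)\le2\zeta w^{2\theta-1}\le2\zeta$. By \eqref{eq:da},
\[
\Delta_a\Delta_b\le8\zeta^2(u/w)^{1-2\theta}+16\zeta^2\lesssim\zeta^2(1+|u-w|).
\]

\emph{The case $w<1$.} Let $t=\Phi(w)$ and $\Lambda=t^{-2}=1-2\ln w>1$, so that $b=e^{\theta(1-\Lambda)}$. If $\zeta\le t/2$, then $(t-\zeta)^{-2}-t^{-2}\le6\zeta t^{-3}$, and hence $\Delta_b\le6\zeta b\,\theta\Lambda^{3/2}$. If $\zeta>t/2$, then $\Delta_b\le b\le2\zeta b\sqrt\Lambda$. In both cases,
\begin{equation}\label{eq:db}
\Delta_b\le6\zeta\,b\,(1+\theta\Lambda)\sqrt\Lambda .
\end{equation}
The function $y\mapsto e^{-y}(1+y)\sqrt y$ is bounded, so \eqref{eq:db} gives $\Delta_b\lesssim\zeta/\sqrt\theta$. Also $\Delta_b\le1$. Therefore
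\[
\Delta_b\lesssim\min\{1,\zeta/\sqrt\theta\}\le(\zeta/\sqrt\theta)^{2\theta}=\theta^{-\theta}\zeta^{2\theta}\lesssim\zeta^{2\theta}.
\]
We use this bound for the second term of \eqref{eq:da}, and \eqref{eq:db} for the first, to obtain
\[
\Delta_a\Delta_b\lesssim\zeta^2(1+Y),\qquad Y=u^{1-2\theta}w^{2\theta}(1+\theta\Lambda)\sqrt\Lambda .
\]
If $u\le e^2\sqrt w$, then $u^{1-2\theta}w^{2\theta}\le e^2\sqrt w=e^2e^{(1-\Lambda)/4}$, so $Y\lesssim1$. Otherwise $\ell=\ln(u^2/w^2)$ exceeds $4+(\Lambda-1)/2$, so $\ell\ge4$ and $\Lambda\le2\ell$. Since $r=u^2e^{-\theta\ell}$,
\[
Y\le ue^{-\theta\ell}(1+2\theta\ell)\sqrt{2\ell}=\sqrt{2r\ell}\;e^{-\theta\ell/2}(1+2\theta\ell)\lesssim\sqrt{r\ell}.
\]
Finally, $\kappa(u,w)\ge r(s\ell-1)\ge r\ell/4$. Thus $Y\lesssim1+\kappa(u,w)$, which completes the proof. \qed

\end{document}
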